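\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eoe}{\hfill$\lozenge$}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Efficient Codes for Compressible Individual Noise\\
and a Black-Box Threshold at Context Length $n/\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an efficient compressor for the noise of a channel yields an
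efficient channel code. The channel $y_t=f(x_t,v_t)$ has input and output
alphabets of size $\alpha$ and no feedback, and its output together with
either the input or the noise determines the other. The noise is an
individual sequence of length $n$. It is known only that a sequential
predictor, which looks at the last $w$ symbols, compresses it to $\rho>0$
bits per symbol. We show that the answer changes at $w=\Theta(n/\log n)$.
If $w=o(n/\log n)$, every rate below $\log\alpha-\rho$ is achieved, using a
shared key, in linear time and with at most one call to the predictor per
symbol. If $w\log n/n\to\infty$, a scheme that uses the predictor as a black
box needs $2^{n^{1-o(1)}}$ calls to exceed the rate available against
unrestricted noise, which is zero for additive channels.

We then treat Lempel--Ziv (LZ) noise. For the classical LZ78 ball, and for
sliding-window LZ77 with a growing window of length $o(n/\log n)$, the
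capacity $\log\alpha-\rho$ is achieved by deterministic codes with
polynomial-time encoding and decoding. These codes are drawn at random once,
and for every admissible noise sequence they err on a fraction $O(1/n)$ of
the messages. For LZ77 with an unbounded window we do not reach capacity, but
we obtain at least one third of it, and rate
$\log\alpha-O(\rho\log^2(1/\rho))$ as $\rho\to0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and Motivation}

The theory of Ziv and Lempel~\cite{LZ76,ZL77,ZL78} provides both a
compression limit for each individual sequence and a fast algorithm that
attains it. In its channel coding counterpart the individual sequence is the
noise. When the noise can be compressed to $\rho$ bits per symbol, a
modulo-additive channel over $\alpha$ letters supports the rate
$\log\alpha-\rho$. This was developed for systems with feedback
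in~\cite{SF09,LF13,MW14}. Merhav~\cite{Merhav26} recently studied
fixed-rate coding without feedback, where the noise is an unknown member of
a known set. His code uses shared randomness and his decoder compares all
$2^{nR}$ codewords. He leaves open the passage to deterministic codes, as
well as achievability for the classical LZ78 ball.

If computation is free, LZ complexity plays a small part in this problem:
on an additive channel, a random code of rate below $\log\alpha-\rho$ handles
any set of $2^{n\rho}$ noise sequences. What distinguishes an LZ ball from an
arbitrary set is that a fast algorithm finds the structure of its members.
This paper asks whether such an algorithm can be put to work in a channel
decoder.

There are two obstacles, and they pull in opposite directions. A sequential
compressor needs the past noise, which the receiver learns only by decoding
the past inputs. This calls for short codewords, decoded in time order. But
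an individual sequence may place its complexity anywhere, so without
feedback no rate can be assigned to a short stretch of time. This calls for
averaging over the whole block.

\subsection{Main Contributions}

All results concern \emph{doubly invertible} channels
(Definition~\ref{def:channel}), which include the group-additive ones. The
noise alphabet has size $\nu\le\alpha$, and $0<\rho<\log\nu$.

\medskip\noindent
\textbf{1. Achievability in linear time
(Theorems~\ref{thm:direct} and~\ref{thm:det}).}
For every $R<\log\alpha-\rho$ there are a constant $\beta_1>0$ and a single
encoder of rate $R$, using a short shared key, that serves every predictor
with context
\[
w\le\beta_1\,n/\log n .
\]
The decoder calls the predictor at most once per symbol and otherwise runs
in linear time. For every noise sequence that the predictor compresses to
$n\rho$ bits, the error probability is at most $1/n$. For a given
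polynomial-time predictor the key can be removed, at a polynomial cost in
time, under the average-error criterion.

\medskip\noindent
\textbf{2. A matching converse on the context length
(Theorem~\ref{thm:converse}).}
For every $\gamma>0$ there is a constant $\beta_2$ such that, if
\[
w\ge\beta_2\,n/\log n ,
\]
every black-box scheme of rate $R>\log(\alpha/\nu)$ needs at least
$2^{n^{1-\gamma}}$ calls to the predictor. The code may be nonlinear, and
shared randomness and computation are unlimited. Thus, for each rate strictly
between $\log(\alpha/\nu)$ and $\log\alpha-\rho$, the longest context that
can be handled with polynomially many calls has the exact order $n/\log n$.

\medskip\noindent
\textbf{3. Efficient deterministic codes for LZ noise
(Theorem~\ref{thm:lz}).}
The first result gives capacity-achieving codes for sliding-window LZ77 with
a growing window of length $o(n/\log n)$. LZ78 uses the entire past, so it
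lies beyond the threshold. Using the structure of its dictionary, we
nevertheless achieve the capacity of the classical LZ78 ball in polynomial
time, with neither feedback nor shared randomness. For doubly invertible
channels and average error, this answers both of the above questions
of~\cite{Merhav26} for that ball. For LZ77 with an unbounded window we obtain
at least a third of the capacity for every $\rho$, and a fraction tending to
one as $\rho\to0$.

\subsection{Related Work}

\emph{(i) Individual noise sequences.}
Shayevitz and Feder~\cite{SF09} attain $\log\alpha$ minus the empirical
entropy of the noise. Lomnitz and Feder~\cite{LF13} replace this entropy by
the code length of a sequential compressor, and Misra and
Weissman~\cite{MW14} give a matching finite-state theory, together with a
more practical scheme of lower rate. All of these use feedback to adapt the
rate, which removes the second obstacle above. Deterministic codes against
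oblivious additive noise, with no bound on decoding time, are studied
in~\cite{Langberg06}. We do not claim the value $\log\alpha-\rho$ as new.

\medskip\noindent
\emph{(ii) Efficient codes.}
Guruswami and Smith~\cite{GS16} efficiently achieve capacity against
oblivious noise of bounded Hamming weight. Bauwens and Zimand~\cite{BZ20}
have an efficient encoder that serves all noise sets of a given size. Their
decoder takes exponential time in general, and polynomial time when the noise
is constrained separately on short blocks. Guruswami, Nakkiran and
Sudan~\cite{GNS19} treat random noise from a known hidden Markov source. In
our setting the only constraint on the noise is its total code length.

\medskip\noindent
\emph{(iii) Impossibility results.}
Yasunaga~\cite{Yasunaga15} gives cryptographic and oracle-based obstructions
to the efficient correction of samplable errors of low entropy. Our converse
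concerns errors that can be compressed sequentially, and it locates the
context length at which efficient correction stops. Its final counting step
is in the spirit of~\cite{GT00}.

\medskip\noindent
\emph{(iv) Borrowed techniques.}
Interleaving with decision feedback is classical for channels with
memory~\cite{MB89}, and staggered layers appear in~\cite{Foschini96}. We
combine these ideas with concatenation~\cite{Forney66} and secret
scrambling~\cite{Lipton94}, using independent random rotations to replace the
stationarity that an individual sequence lacks. The removal of the key builds
on Ahlswede's elimination technique~\cite{Ahlswede78}.
Section~\ref{sec:lz} uses a form of cross parsing~\cite{ZM93}, and the
standard fact that the leftmost occurrence of a string meets the end of an
LZ77 phrase (see, e.g.,~\cite{KP18}).

\subsection{Paper Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:direct} proves
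achievability for short contexts, and Section~\ref{sec:converse} proves the
converse for long ones. Section~\ref{sec:lz} treats LZ noise, using
Section~\ref{sec:direct} as a component. Section~\ref{sec:discussion} lists
what remains open.

\section{Model, Notation, and Background}
\label{sec:model}

\subsection{Channel Model and Problem Formulation}

\textbf{Notation.}
The alphabets satisfy $|\calX|=|\calY|=\alpha$ and $|\calV|=\nu\ge2$.
Logarithms are to base~2, and $h_2$ is the binary entropy function.
Asymptotic notation refers to $n\to\infty$, with the alphabets, $\rho$ and
$R$ fixed.

\begin{definition}[Doubly invertible channel]
\label{def:channel}
The channel $y_t=f(x_t,v_t)$ is \emph{doubly invertible} if $f(\cdot,v)$ is a
bijection for every $v$ and $f(x,\cdot)$ is injective for every $x$.
\end{definition}

The first condition is the symbol-wise invertibility of~\cite{Merhav26}. The
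second says that a receiver who knows an input symbol also knows the noise
symbol. A \emph{pilot} is a position whose input is fixed in advance, so the
receiver sees the noise there. The noise sequence never depends on the
message or the key.

\medskip\noindent
\textbf{Predictors.}
A \emph{predictor} $q$ assigns a distribution $q_t(\cdot|v^{t-1})$ on $\calV$
to each time $t$ and each past $v^{t-1}$. It has \emph{context} $w$ if this
distribution depends only on $t$ and the last $w$ symbols of $v^{t-1}$. Its
code length and noise set are
\[
L_q(v^n)\dfn-\sum_{t=1}^n\log q_t(v_t|v^{t-1}),\qquad
\calN_q(\rho)\dfn\{v^n:\ L_q(v^n)\le n\rho\}.
\]
Clearly $|\calN_q(\rho)|\le2^{n\rho}$. A \emph{query} supplies a time and a
context, and receives the corresponding distribution.

\medskip\noindent
\textbf{Codes.}
In a \emph{randomized} code the encoder and the decoder share a random key.
Time is measured on a random-access machine with unit-cost arithmetic, and
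queries are counted separately.

\begin{definition}[Efficiently achievable rate]
\label{def:eff}
A rate $R$ is \emph{efficiently achievable} for noise sets
$\calN\subseteq\calV^n$ if, for all large $n$, a polynomial-time randomized
algorithm produces with probability at least $1-2^{-n}$ a deterministic code
with the following properties. Its rate is at least $R$, it is encoded and
decoded in polynomial time, and for every $v^n\in\calN$ it errs on a fraction
$O(1/n)$ of the messages.
\end{definition}

The code is public once drawn, and $v^n$ may be chosen with full knowledge
of it.

\subsection{Two Standard Facts}

\begin{lemma}[Counting bound]
\label{lem:count}
If a code with $M$ equiprobable messages, randomized or not, has error
probability at most $1/2$ for every $v^n\in\calN$, then
$M|\calN|\le2\alpha^n$.
\end{lemma}

\begin{proof}
Fix the key. An output determines the decoded message, and the two together
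determine the noise. So at most $\alpha^n$ pairs $(m,v^n)$ are decoded
correctly. Now average over the key.
\end{proof}

A memoryless predictor of entropy $\rho$ has
$|\calN_q(\rho)|=2^{n\rho-o(n)}$. Hence no rate above $\log\alpha-\rho$ can
be guaranteed for all predictors, even when $w=0$.

We also use Azuma's inequality for permutations~\cite{McDiarmid89}. If $F$ is
a function of a uniformly random permutation of $N$ objects, and a
transposition changes $F$ by at most $c$, then
\begin{equation}
\label{eq:azuma}
\Pr\{F\ge\E F+s\}\le\exp\{-s^2/(2Nc^2)\}.
\end{equation}

\section{Achievability for Short Contexts}
\label{sec:direct}

\subsection{A Linear-Time Randomized Code}

We cut the block into $\Theta(\log n)$ segments and decode them in parallel,
one symbol from each at a time. Each segment is traversed cyclically from a
secret random starting point. Within a segment the decoder advances in time
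order, so it can run the predictor. Across segments it sees, at every step, a
random sample of the whole noise sequence.

\begin{theorem}[Achievability]
\label{thm:direct}
Let the channel be doubly invertible, $\rho>0$ and $0<R<\log\alpha-\rho$.
There is $\beta_1>0$ such that, for all large $n$, some randomized code of
rate at least $R$ has the following properties.
\begin{enumerate}[(a)]
\item The key has entropy $O(\log^2n)$. The encoder does not depend on the
predictor and takes time $O(n)$.
\item The decoder makes at most $n$ queries and $O(n)$ other operations.
\item For every predictor $q$ with context at most $\beta_1n/\log n$, every
$v^n\in\calN_q(\rho)$ and every message, the error probability is at most
$1/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Parameters.}
Choose $\epsilon\in(0,\frac12)$ with
$(1-\epsilon)^2(\log\alpha-\rho-7\epsilon)>R$, and $\delta\in(0,\frac18)$ with
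$h_2(4\delta)<\epsilon$. Define the constants
\[
B=\log\frac{\alpha}{\epsilon},\qquad
G=\left\lceil\frac{10B^2}{\delta\epsilon^2}\right\rceil,\qquad
k=\lfloor G(\log\alpha-\rho-6\epsilon)\rfloor,\qquad
\beta_1=\frac{\epsilon}{G\log\alpha},
\]
and put
\[
H=\lceil\tfrac14\log n\rceil,\qquad P=GH,\qquad T=\lfloor n/P\rfloor,\qquad
w=\lfloor\epsilon T/\log\alpha\rfloor .
\]
For large $n$ we have $w\ge\beta_1n/\log n$, so it suffices to treat context
$w$.

The \emph{outer code} is a binary code of length $H$, with
$2^{\lceil(1-\epsilon)H\rceil}$ words and minimum distance above $4\delta H$.
The greedy Gilbert--Varshamov construction provides it. Since
$2^H=O(n^{1/4})$, its encoding and decoding tables are built in time $o(n)$.

\medskip\noindent
\textbf{Step 2: Encoding.}
Divide the first $PT$ positions into $P$ consecutive segments of length $T$,
and ignore the rest. Write $(p,i)$ for position $i\in\{0,\ldots,T-1\}$ of
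segment $p$, and call it a \emph{head} if $i<w$. The key consists of three
independent parts:
\begin{itemize}
\item independent uniform offsets $s_1,\ldots,s_P\in\{0,\ldots,T-1\}$;
\item a uniformly random division of the segments into $H$ numbered
\emph{groups} of size $G$;
\item for each group, an \emph{inner codebook} of $2^k$ words, all words being
independent and uniform on $\calX^G$.
\end{itemize}
For $0\le j<T$, \emph{slot} $j$ consists of the $P$ positions
$(p,(s_p+j)\bmod T)$.

The slots $j<w$ are pilots. Each remaining slot carries $k$ outer codewords.
Their $h$-th bits form an index into the codebook of group $h$, and the
selected inner word is written on the $G$ positions of that group in the
slot. Finally, all heads are overwritten by the pilot symbol. The number of
message bits is at least
\[
(T-w)\,k\,(1-\epsilon)H\ \ge\ (1-\epsilon)^2(\log\alpha-\rho-7\epsilon)PT\ \ge\ nR .
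\]

\medskip\noindent
\textbf{Step 3: Decoding.}
Suppose that the noise is known in all slots before slot $j\ge w$. If $(p,i)$
belongs to slot $j$ and is not a head, its $w$ predecessors lie in the same
segment, in slots $j-1,\ldots,j-w$. Its context is therefore known, and one
query gives the predicted distribution $q_t$ at this position $t$. Put
\[
\pi_t(x)=\frac{\epsilon}{\alpha}
+(1-\epsilon)\sum_{u\in\calV:\ f(x,u)=y_t}q_t(u|v^{t-1}),\qquad x\in\calX .
\]
This is a probability distribution, because each $u$ contributes to exactly
one $x$. The sum has at most one term. At a head, put $\pi_t(x)=1/\alpha$.

The \emph{score} of an inner word is $\prod_t\pi_t(x_t)$, taken over the
positions of its group in the slot. In each group the decoder selects an index
of largest score. It then decodes the $k$ outer words by table, re-encodes,
and solves for the noise in slot $j$ (stopping if there is no solution). A
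slot costs $O(P)$ operations. This proves (a) and (b).

\medskip\noindent
\textbf{Step 4: Two kinds of bad groups.}
Fix $q$, $v^n\in\calN_q(\rho)$ and the message. By considering the first slot
in error, it suffices to show that a fixed slot fails with probability at most
$n^{-2}$ when the $\pi_t$ are computed from the true contexts. Define
\[
\lambda_t=
\begin{cases}
\log\alpha&\text{if $t$ is a head,}\\
-\log\bigl[\epsilon/\alpha+(1-\epsilon)q_t(v_t|v^{t-1})\bigr]&\text{otherwise.}
\end{cases}
\]
These numbers lie in $[0,B]$ and do not depend on the key. Their average over
the $PT$ positions is at most
\begin{equation}
\label{eq:mean}
\frac{n\rho}{PT}+\log\frac1{1-\epsilon}+\frac wT\log\alpha\ \le\ \rho+4\epsilon .
\end{equation}
The correct inner word of a group has score $2^{-\sum\lambda_t}$. Call the
group \emph{heavy} if this score is below $2^{-G(\rho+5\epsilon)}$, and
\emph{ambiguous} if some incorrect index has score at least
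$2^{-G(\rho+5\epsilon)}$. A group that is neither is decoded correctly. Let
$d=\lceil\delta H\rceil$, and fix a set of $d$ group numbers.

Condition on the offsets, the division into groups, and the correct inner
words of this slot. This fixes the $\pi_t$. In each group at most
$2^{G(\rho+5\epsilon)}$ elements of $\calX^G$ reach the threshold, and the
incorrect words are still independent and uniform. So the groups are ambiguous
independently, each with probability at most
$2^k2^{G(\rho+5\epsilon)}\alpha^{-G}\le2^{-\epsilon G}$. All $d$ fixed groups
are ambiguous with probability at most $2^{-\epsilon Gd}\le2^{-10H}$.

Next, the $d$ groups form a uniformly random set of $r=Gd$ segments, and the
slot picks an independent uniform position in each. Let $\Sigma$ be the sum of
$\lambda_t$ over these positions. For $\xi>0$, let $a_p$ be the average of
$e^{\xi\lambda_t}$ over segment $p$. Maclaurin's inequality gives
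\[
\E e^{\xi\Sigma}=\binom Pr^{-1}\sum_{|I|=r}\ \prod_{p\in I}a_p
\ \le\ \Bigl(\frac1P\sum_{p=1}^Pa_p\Bigr)^r .
\]
The right side is the moment generating function for $r$ independent uniform
positions, so Hoeffding's bound~\cite{Hoeffding63} applies to $\Sigma$.
By~\eqref{eq:mean}, all $d$ groups are heavy with probability at most
\[
\Pr\{\Sigma>r(\rho+5\epsilon)\}\le e^{-2r\epsilon^2/B^2}\le e^{-20H}.
\]

\medskip\noindent
\textbf{Step 5: Union bound.}
There are at most $2^H$ sets of $d$ groups. Except with probability
$2^H(2^{-10H}+e^{-20H})\le2^{-8H}\le n^{-2}$, fewer than $\delta H$ groups are
heavy and fewer than $\delta H$ are ambiguous. The outer code then corrects the
slot.
\end{proof}

\begin{remark}[Dithering]
\label{rem:dither}
The proof is unchanged if $f$ varies with $t$ in a way known to the decoder.
We may therefore identify $\calX$ with $\mathbb{Z}_\alpha$, add a uniformly
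random sequence to the codeword, and include that sequence in the key. The
codeword of each message is then uniform on $\calX^n$. \eoe
\end{remark}

\subsection{Removing the Key}

The key cannot simply be sent in a short prefix, because the noise may be
arbitrary there. Instead, the decoder tries each of a small number of keys.

\begin{lemma}[Key removal]
\label{lem:key}
Suppose that a randomized code with $M$ messages has error probability at most
$\eta$ for every message and every $v^n\in\calN$. Suppose also that each
codeword is uniform on $\calX^n$ and that $n^2M|\calN|\le\eta\alpha^n$, where
$\eta\le1$. Draw $S=n^2$ independent keys, and encode the message $(s,m)$ as
the codeword of $m$ under key $s$. There is a decoder, using $S$ runs of the
original encoder and decoder and $S$ tests of membership in $\calN$, such that
with probability at least $1-2^{-n}$ the following holds. For every $m$ and
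every $v^n\in\calN$, it errs for only a fraction $O(\eta+1/n)$ of the values
of $s$.
\end{lemma}

\begin{proof}
For each $s'$, decode under key $s'$ to obtain $m'$. Keep $(s',m')$ if some
noise sequence in $\calN$ maps its codeword to $y^n$; there is at most one
candidate sequence to test. Output the first pair kept.

Let $\mathcal{O}_s$ be the set of outputs that can arise under key $s$ from
any message and any noise in $\calN$, so $|\mathcal{O}_s|\le M|\calN|$. Fix $m$
and $v^n$. An error at $s$ requires an event of one of three kinds:
\begin{enumerate}[(1)]
\item the original decoder fails under key $s$;
\item the output lies in $\mathcal{O}_{s'}$ for some $s'<s$;
\item the output lies in $\mathcal{O}_{s'}$ for some $s'>s$.
\end{enumerate}
The output under key $s$ is uniform on $\calY^n$ and independent of the other
keys. Reveal the keys in increasing order for (1) and (2), and in decreasing
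order for (3). Each event is determined once its own key is revealed, and has
probability at most $\eta$ given the keys revealed earlier. Hence at least $k$
events of a given kind occur with probability at most
$\binom Sk\eta^k\le2^{-k}$, provided $k\ge6S\eta$. Take
$k=\lceil6S\eta+n(2+\log\alpha)\rceil$, and sum over the three kinds and the at
most $\alpha^n$ pairs $(m,v^n)$. With probability at least $1-2^{-n}$, every
error fraction is at most $3k/S$.
\end{proof}

\begin{theorem}[Deterministic codes]
\label{thm:det}
In the setting of Theorem~\ref{thm:direct}, let $q$ have context at most
$\beta_1n/\log n$ and rational values computable in polynomial time. Then $R$
is efficiently achievable for $\calN_q(\rho)$.
\end{theorem}

\begin{proof}
Restrict the dithered code to $2^{\lceil nR\rceil}$ messages and apply
Lemma~\ref{lem:key} with $\eta=1/n$. The size condition holds because
$R+\rho<\log\alpha$, and a membership test takes $n$ queries.
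\end{proof}

If $s$ is chosen privately by the encoder and is not part of the message, the
same error bound holds for every individual message.

\section{Converse for Long Contexts}
\label{sec:converse}

\begin{definition}[Black-box scheme]
\label{def:bb}
A \emph{black-box scheme} with parameters $(n,R,\rho,w,Q)$ consists of an
encoder and a decoder for at least $2^{nR}$ equiprobable messages. They share
unlimited randomness and have unlimited computing power. Each has access to
the predictor only through at most $Q$ adaptive queries. For every predictor
$q$ with context $w$ and every $v^n\in\calN_q(\rho)$, the error probability
must be at most $1/2$.
\end{definition}

Theorem~\ref{thm:direct} gives such a scheme with $Q=n$. Applied to the uniform
predictor, it also shows that rates below $\log(\alpha/\nu)$ require no
assumption on the noise.

\begin{theorem}[Converse]
\label{thm:converse}
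Let the channel be doubly invertible, $0<\rho<\log\nu$, $R>\log(\alpha/\nu)$
and $0<\gamma<1$. Put
\[
\beta_2=\frac{12}{\gamma}\log\frac{2\log\nu}{\rho}.
\]
For all large $n$, every black-box scheme with $w\ge\beta_2n/\log n$ has
$Q\ge2^{n^{1-\gamma}}$.
\end{theorem}

The idea is that the predictor helps only at the end of a run of about $w$
known noise symbols. There are at most about $n/w$ such places at any moment.
If $n/w$ is a small multiple of $\log n$, random bursts of unpredictable noise
soon block all of them at once.

\begin{proof}
A scheme for a given context also serves all shorter contexts, so take
$w=\lceil\beta_2n/\log n\rceil$. Suppose that $Q<2^{n^{1-\gamma}}$, and let $M$
be the number of messages. Put
\[
p=\frac{\rho}{2\log\nu},\quad b=\lceil n^{1-\gamma/3}\rceil,\quad
N=\lfloor n/b\rfloor,\quad D=\lfloor w/b\rfloor-1,\quad P=\frac ND,\quad
r=\lceil n^{\gamma/6}\rceil .
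\]
Then $P\sim(\log n)/\beta_2$, so $p^P=n^{-\gamma/12+o(1)}$. Consequently,
\begin{equation}
\label{eq:params}
(1-p^P)^r\to0,\qquad rPb=o(n),\qquad N^2\log(Q+1)=o(n).
\end{equation}

\medskip\noindent
\textbf{Step 1: A random instance.}
Draw $v^n$ uniformly from $\calV^n$. Divide its first $Nb$ symbols into
\emph{chunks} $v_{[1]},\ldots,v_{[N]}$ of length $b$. The \emph{predecessors}
of a chunk $j>D$ are the chunks $j-D,\ldots,j-1$. They lie within the context
of every position of chunk $j$, since $(D+1)b\le w$. Declare each chunk $j>D$
\emph{hidden} with probability $p$, independently of everything else.

Define $q$ as follows. A query at a position $t$ of a chunk $j>D$ is a
\emph{hit at $j$} if $j$ is not hidden and the supplied context agrees with
$v^n$ on all predecessors of $j$. A hit is answered by the point mass at $v_t$.
Every other query is answered by the uniform distribution. This predictor has
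context $w$. The positions that contribute to $L_q(v^n)$ are those of the
hidden chunks and $o(n)$ others, each contributing $\log\nu$. Thus
$v^n\in\calN_q(\rho)$ with probability $1-o(1)$, and the scheme succeeds on
this instance with probability at least $\frac12-o(1)$.

\medskip\noindent
\textbf{Step 2: The encoder's queries are useless.}
Run the encoder with all answers uniform. Its queries in this run are
independent of $v^n$, so the probability that one of them is a hit is at most
$Q\nu^{-Db}=o(1)$. If none is, the run coincides with the true one. At a cost
of $o(1)$ we may therefore assume that the codeword depends only on the message
and the key. Fix the key, including any private coins. The decoder is now, for
each $y^n$, a decision tree of depth at most $Q$, which we extend arbitrarily
to impossible sequences of answers. We show that its success probability is
$o(1)$, uniformly in the key.

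\medskip\noindent
\textbf{Step 3: What the decoder can guess.}
Let $S$ be a set of chunks and $v_S$ their contents. For each map
$\tau:S\to\{1,\ldots,Q,\infty\}$, define a \emph{simulation} of the decoder on
$y^n$. Suppose that query number $i$ concerns position $t$ of chunk $j>D$. It
is answered by the point mass at $v_t$ if $j\in S$, $\tau(j)\le i$, and query
number $\tau(j)$ also concerned chunk $j$ and supplied the same values for its
predecessors. All other answers are uniform.

A simulation depends only on $(y^n,S,v_S,\tau)$. Taking $\tau(j)$ to be the
time of the first true hit at $j$ gives the following property.
\begin{quote}
$(\ast)$ Some simulation makes the same queries as the true run, up to and
including the first hit at a chunk outside $S$. If there is no such hit, it
also has the same output.
\end{quote}
Let $\calL_j(y^n,S,v_S)$ be the set of all values supplied for chunk $j$ in the
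context of any query of any simulation. Let $\calM(y^n,S,v_S)$ be the set of
outputs of the simulations. Each of these sets has at most
$\Lambda\dfn(Q+1)^{N+1}$ elements, and none depends on which chunks are hidden.

\medskip\noindent
\textbf{Step 4: An exploration process.}
Fix the message and $v^n$, and hence $y^n$. Starting from $S=\emptyset$, repeat
the following round.
\begin{enumerate}[(1)]
\item As long as some $j\notin S$ has $v_{[j]}\in\calL_j(y^n,S,v_S)$, add the
smallest such $j$ to $S$ and call it \emph{guessed}.
\item Let $F$ be the set of chunks $j>D$ outside $S$ whose predecessors all lie
in $S$. If every member of $F$ is hidden, stop. Otherwise add all members of
$F$ that are not hidden to $S$, and call them \emph{paid}.
\end{enumerate}
Two members of $F$ are more than $D$ apart, so $|F|\le P$. Only part (2) looks
at whether a chunk is hidden. A member of $F$ that was looked at in an earlier
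round must be hidden, and the other members are hidden independently with
probability $p$. Given the past, each round therefore stops the process with
probability at least $p^P$. By~\eqref{eq:params}, with probability $1-o(1)$ the
process stops within $r$ rounds, with at most $rP$ paid chunks.

Let $S$ be the final set. We claim that all hits of the true run are at chunks
of $S$. Otherwise, consider the first hit at a chunk $j\notin S$. By $(\ast)$,
this query occurs in a simulation. It supplies the true values of the
predecessors of $j$, so these values are in the corresponding lists. Since part
(1) has finished, all the predecessors lie in $S$. Then $j\in F$, so $j$ is
hidden, and there can be no hit at $j$. This proves the claim. By $(\ast)$
again, the decoder's output belongs to $\calM(y^n,S,v_S)$.

\medskip\noindent
\textbf{Step 5: Counting.}
Given $y^n$, the pair $(S,v_S)$ can be rebuilt from the following data: the
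ordered list of added chunks, each marked as guessed or paid; the index of each
guessed chunk in its list at the time it was added; and the contents of the
paid chunks. Hence, whenever at most $rP$ chunks are paid, the decoder's output
lies in a set $\calD(y^n)$ that depends only on $y^n$ and satisfies
\[
|\calD(y^n)|\le(2N+1)^N\,\Lambda^{N+1}\,\nu^{rPb}=2^{o(n)},
\]
by~\eqref{eq:params}. A message and an output determine the noise, so each pair
$(m,y^n)$ has probability at most $M^{-1}\nu^{-n}$. Therefore
\[
\Pr\{m\in\calD(y^n)\}\le\frac{\alpha^n\,2^{o(n)}}{M\nu^n}
\le2^{-n[R-\log(\alpha/\nu)]+o(n)}\to0 .
\]
The success probability is thus $o(1)$, contradicting Step 1.
\end{proof}

\begin{remark}
The obstruction is purely computational. With unlimited queries the decoder
can list $\calN_q(\rho)$, and a random code then achieves every rate below
$\log\alpha-\rho$, whatever the value of $w$. \eoe
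\end{remark}

\section{Efficient Codes for LZ Noise}
\label{sec:lz}

\subsection{LZ Complexity Background and the Coding Theorem}

Let $c=c(v^n)$ be the number of phrases in the LZ78 parsing~\cite{ZL78}. Let
$z=z(v^n)$ be the smallest number of phrases in a parsing in which every phrase
is a copy of a string that starts earlier, followed by one more
symbol~\cite{LZ76,ZL77}. The copy may be empty and may overlap the phrase.
Define $z_W$ in the same way, with each copy starting at most $W$ positions
earlier. The noise sets are
\[
\calN_{78}(\rho)\dfn\{c\log c\le n\rho\},\quad
\calN_{77}(\rho)\dfn\{z\log z\le n\rho\},\quad
\calN_W(\rho)\dfn\{z_W\log W\le n\rho\}.
\]
The first is the classical LZ ball of~\cite{Merhav26}. It is contained in the
second, since $z\le c$. In the first two sets the respective number of phrases
is at most $(\rho+o(1))n/\log n$.

For $0<\rho<\log\nu$, $W\to\infty$ and $W=o(n)$, each set has size
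$2^{n\rho+o(n)}$. For the upper bound, note that there are $o(n)$ phrases.
Their boundaries and last symbols can be chosen in $2^{o(n)}$ ways, and each
source in at most $n$ ways, or $W$ ways for the third set. For the lower bound,
recall that every string of length $m$ has at most
$(1+o(1))m\log\nu/\log m$ LZ78 phrases~\cite{LZ76,ZL78}. So for each
$\epsilon>0$ and large $n$, the sets contain every sequence that is constant
after its first $(\rho-\epsilon)n/\log\nu$ symbols. For the third set, apply
the phrase bound to pieces of length $W$.

\begin{theorem}[Coding theorem for LZ noise]
\label{thm:lz}
Let the channel be doubly invertible and $0<\rho<\log\nu$. Every rate below the
following value is efficiently achievable:
\begin{enumerate}[(a)]
\item $\log\alpha-\rho$ for $\calN_W(\rho)$, if $W\to\infty$ and
$W=o(n/\log n)$;
\item $\log\alpha-\rho$ for $\calN_{78}(\rho)$;
\item $\displaystyle\log\alpha-\min\Bigl\{\frac{\rho+2\log\nu}{3},\
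12\rho\log^2\frac{2\log\nu}{\rho}\Bigr\}$ for $\calN_{77}(\rho)$.
\end{enumerate}
In all three cases, no code of any complexity, with or without a key, achieves
a rate above $\log\alpha-\rho$.
\end{theorem}

The last sentence follows from Lemma~\ref{lem:count}. For (b) and (c) we build
a predictor with a short context out of noise that the receiver has already
recovered.

\subsection{Decoding in Random Stages}

Let $\ell_0=\lceil\log n/\log\nu\rceil$. Let $K$ be a power of two with
$K=\Theta((\log n)^{1/4})$, and put $b=K\ell_0$. Given a constant $J$, let $N$
be the largest multiple of $J$ with $Nb\le n$. Divide the first $Nb$ positions
into consecutive \emph{blocks} $B_1,\ldots,B_N$ of length $b$, and ignore the
rest. Note that $N\log K\log n=o(n)$.

Let $A$ be a set of blocks and $i\notin A$. A position is \emph{readable} from
$t\in B_i$ if it lies in a block of $A$, or lies in $B_i$ before $t$. An
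interval $I\subseteq B_i$ is \emph{copyable} if there is a shift $s$ such that,
for all $t\in I$, position $t+s$ is readable from $t$ and $v_{t+s}=v_t$. The
\emph{price} of $I$ is
\[
\log(2b)+
\begin{cases}
\min\{\log n,\ |I|\log\nu\}&\text{if $I$ is copyable,}\\
|I|\log\nu&\text{otherwise.}
\end{cases}
\]
Let $\lambda_A(i)$ be the least total price of a partition of $B_i$ into
intervals. Then $\lambda_A(i)=O(b)$.

A receiver who knows the noise on $A$ can turn these prices into a predictor.
Consider the following random way of filling $B_i$ from left to right. Choose a
length uniformly from $\{1,\ldots,b\}$, and toss a fair coin. According to the
coin, either write uniform symbols, or copy from a uniform starting position in
$\{1,\ldots,n\}$, with unreadable positions giving a fixed symbol. Repeat, and
truncate at the end of the block. The true noise on $B_i$ has probability at
least $2^{-\lambda_A(i)}$. The conditional probabilities are computed in
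polynomial time by the forward recursion over the $O(nb)$ values of the coin,
the source and the remaining length. With the noise on $A$ regarded as fixed,
this predictor has context $b$.

\begin{definition}[Profile]
A non-increasing function $h:(0,1)\to[0,\log\nu]$ is a \emph{profile} for
$\calN$ if, for every fixed $J$ and $\theta=j/J\in(0,1)$, uniformly in
$v^n\in\calN$,
\begin{equation}
\label{eq:profile}
\sum_{i=1}^N\E[\lambda_A(i)\mid i\notin A]\le n\,h(\theta)+o(n),
\end{equation}
where $A$ is a uniformly random set of $\theta N$ blocks.
\end{definition}

\begin{lemma}[Staged code]
\label{lem:staged}
If $h$ is a profile for $\calN$, every rate below
$\log\alpha-\int_0^1h(\theta)\,d\theta$ is attained by a polynomial-time
randomized code whose error probability is $O(1/n)$ for every message and every
$v^n\in\calN$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The code.}
Use a random permutation, which is part of the key, to divide the blocks into
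stages $0,\ldots,J-1$, each with $n'=Nb/J$ positions. Stage $0$ consists of
pilots. Stage $j\ge1$ carries the code of Theorem~\ref{thm:direct}, with an
independent key, length $n'$, noise level $h(j/J)+\epsilon$ and rate
$\log\alpha-h(j/J)-2\epsilon$. If this rate is not positive, the stage consists
of pilots. Since $h$ is non-increasing, the total rate is at least
\[
(1-1/J)\log\alpha-\int_0^1h(\theta)\,d\theta-2\epsilon-o(1),
\]
which suffices for large $J$ and small $\epsilon$.

The stages are decoded in order. For stage $j$, let $A$ be the union of the
earlier stages, and apply the predictor above to each block of the stage. Given
the permutation, the predictor built from the true noise on $A$ does not depend
on the key of stage $j$. By Theorem~\ref{thm:direct}, it is enough to show that
\[
F\dfn\sum_{i\in\text{stage }j}\lambda_A(i)\ \le\ n'(h(j/J)+\epsilon)
\]
except with probability $O(1/n)$. By~\eqref{eq:profile},
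$\E F\le n'h(j/J)+o(n)$.

\medskip\noindent
\textbf{Step 2: Concentration.}
Call a string \emph{common} if it occurs inside at least $\log^2n$ different
blocks. Define $F^*$ like $F$, but regard every interval whose content is common
as copyable. Then $F^*\le F$. Equality holds if every common string occurs
inside a block of $A$, and this fails with probability at most
$nb(1-1/J)^{\log^2n}=o(1/n)$.

Moving one block into or out of $A$ affects the term of another block $i$ in
$F^*$ only if $B_i$ contains an uncommon string that also has an occurrence
meeting the moved block. At most $2b^2$ strings of length at most $b$ have such
an occurrence, and each uncommon one lies inside fewer than $\log^2n$ blocks. A
transposition therefore changes $F^*$ by $O(b^3\log^2n)$. By~\eqref{eq:azuma},
$F^*$ exceeds its mean by $\epsilon n'/2$ with probability $o(1/n)$.
\end{proof}

\begin{lemma}[Profiles of LZ balls]
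\label{lem:profiles}
Let $0<\rho<\log\nu$.
\begin{enumerate}[(i)]
\item $h(\theta)=\rho$ is a profile for $\calN_{78}(\rho)$.
\item $h(\theta)=\theta^2\rho+(1-\theta^2)\log\nu$ is a profile for
$\calN_{77}(\rho)$.
\item $h(\theta)=\sum_{j\ge1}\min\{2^{-j}\log\nu,\ 4\rho/\theta\}$ is a profile
for $\calN_{77}(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Probabilities concerning an interval of $B_i$ are conditioned on $i\notin A$.

\medskip\noindent
\textbf{Proof of (i).}
Let $d=\lceil\sqrt{\log n}\rceil$. Split each LZ78 phrase into its \emph{tail},
consisting of its last $d$ symbols (or the whole phrase if it is shorter), and
its \emph{stem}, consisting of the rest. Cut these at the block boundaries.
There are at most $2c+N$ pieces, and at most $c+N$ of them come from stems. The
tails and all the terms $\log(2b)$ cost at most
$cd\log\nu+(2c+N)\log(2b)=o(n)$.

Every proper nonempty prefix of an LZ78 phrase is an earlier phrase. A nonempty
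stem is therefore a prefix of $d$ earlier phrases, and each of its pieces $I$
has $d$ disjoint earlier occurrences. If $|I|<\ell_0$, then
$|I|\log\nu\le\log n$ and no copy is needed. Otherwise each block meets at most
$K+1$ of these occurrences, and each occurrence meets at most two blocks. We
can thus select greedily at least $(d-K-1)/(2K+2)$ occurrences that avoid the
block of $I$, no two of which meet the same block. This number tends to
infinity.

For any fixed $r$, the probability that none of $r$ selected occurrences lies
within blocks of $A$ is at most $(1-\theta^2)^r+o(1)$. Hence $I$ is copyable
with probability $1-o(1)$, uniformly. The left side of~\eqref{eq:profile} is at
most $(c+N)\log n+o(1)\cdot n\log\nu+o(n)\le n\rho+o(n)$.

\medskip\noindent
\textbf{Proof of (ii).}
Split each phrase into its copied part and its last symbol, and cut at the
block boundaries. The last symbols and the terms $\log(2b)$ cost $o(n)$. There
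are at most $z+N$ copied pieces. The source of such a piece $I\subseteq B_i$
starts before $I$ and meets at most two blocks. The piece is copyable if those
among them that differ from $B_i$ belong to $A$, which has probability at least
$\theta^2-o(1)$. Apart from $\log(2b)$, its expected price is thus at most
$\theta^2\log n+(1-\theta^2+o(1))|I|\log\nu$. Summing over the pieces proves
(ii).

\medskip\noindent
\textbf{Proof of (iii).}
For $\ell=2^j\ell_0\le b$, cut each block into \emph{cells} of length $\ell$.
Starting from the blocks, repeatedly halve every cell that is longer than
$\ell_0$ and not copyable. Each final piece has price at most $(1+o(1))\log n$,
and the number of final pieces is $N$ plus the number of halvings.

Fix $\ell$, and consider a cell $[t,t+\ell)$ that is neither first nor last in
its block. Let $[\phi-\ell,\phi+2\ell)$ be the leftmost occurrence in $v^n$ of
the string at $[t-\ell,t+2\ell)$. This occurrence contains the end of a phrase,
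since otherwise it would lie in a copied part and occur earlier. Give the cell
the \emph{colour} $\lfloor\phi/\ell\rfloor$. Each phrase end allows $3\ell$
consecutive values of $\phi$, so there are at most $4z$ colours.

Suppose that the cells at $t$ and $t'$ have the same colour. Then
$|\phi-\phi'|<\ell$, so the content of the first cell occurs at
$t'+\phi-\phi'$, inside $[t'-\ell,t'+2\ell)$. The cell at $t$ is therefore
copyable if $t'$ lies in a block of $A$, or if $t'<t$ and they lie in the same
block. A colour present in $m$ blocks thus contributes at most
$m(1-\theta)^{m-1}\le1/\theta$ to the sum, over all cells of length $\ell$, of
the probability of not being copyable. That sum is at most
$2N+\min\{n/\ell,\ 4z/\theta\}$. Adding over the $\log K$ lengths above
$\ell_0$, the left side of~\eqref{eq:profile} is at most
\[
(1+o(1))\log n\Bigl[N+2N\log K
+\sum_{j\ge1}\min\Bigl\{\frac{n}{2^j\ell_0},\frac{4z}{\theta}\Bigr\}\Bigr]
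\le n\,h(\theta)+o(n).\qedhere
\]
\end{proof}

\subsection{Proof of the Coding Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lz}]
We first obtain randomized codes with error probability $O(1/n)$.

For (a), divide time into frames of length $W$, and fill each frame with random
phrases as follows. Choose a length $\ell\ge1$ with probability
$1/(\ell(\ell+1))$ and a uniform distance in $\{1,\ldots,W\}$. Copy $\ell-1$
symbols from that distance, and append a uniform symbol. Positions before time
$1$ give a fixed symbol, and the last phrase is truncated at the end of the
frame. The forward recursion makes this a polynomial-time predictor $q$ with
context $2W$. For $v^n\in\calN_W(\rho)$, cutting an optimal parsing at the frame
boundaries gives $z'\le z_W+n/W=o(n)$ phrases. By concavity of the logarithm,
\[
L_q(v^n)\le z'\log(W\nu)+2z'\log(1+n/z')\le n\rho+o(n).
\]
Theorem~\ref{thm:direct} now applies with a slightly larger $\rho$.

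For (b) and (c), use Lemmas~\ref{lem:staged} and~\ref{lem:profiles}. The first
two profiles have integrals $\rho$ and $(\rho+2\log\nu)/3$. For the third, put
$a_j=2^{-j}\log\nu$ and $\Gamma=\log(2\log\nu/\rho)\ge1$. There are at most
$\Gamma$ indices with $a_j\ge4\rho$, and each contributes
$4\rho[1+\ln(a_j/(4\rho))]\le4\rho\Gamma$ to the integral. The remaining indices
contribute at most $8\rho$ in total. The integral is therefore at most
$12\rho\Gamma^2$.

Finally, restrict each code to $2^{\lceil nR\rceil}$ messages, dither it as in
Remark~\ref{rem:dither}, and apply Lemma~\ref{lem:key}. The size condition holds
because $R<\log\alpha-\rho$ in every case and the noise set has size
$2^{n\rho+o(n)}$. Membership is tested in polynomial time by computing the
parsing.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{The Critical Range}

Let $w=\beta n/\log n$, and consider the best rate of black-box schemes with
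polynomially many queries. By Theorems~\ref{thm:direct}
and~\ref{thm:converse}, it tends to $\log\alpha-\rho$ as $\beta\to0$ and equals
$\log(\alpha/\nu)$ for all large $\beta$. We have not determined it in between.
The converse applies only to schemes that treat the predictor as a black box.
A particular compressor with a long context may be handled through its internal
structure, as LZ78 is here.

\subsection{Can Capacity Be Achieved Efficiently for Unrestricted LZ77?}

Theorem~\ref{thm:lz}(c) leaves a gap. The LZ78 argument works because every
stem occurs many times, so a small random sample of the blocks reveals nearly
all of them. An LZ77 phrase may occur only twice. A test case is noise whose
first half is arbitrary, and whose second half repeats the first in permuted
pieces of length $C\log n$. We know neither an efficient capacity-achieving code
for an LZ77 ball containing such sequences nor a proof that none exists.

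\subsection{Explicit Codes and Other Channels}

The keyed code of Theorem~\ref{thm:direct} is explicit, whereas our
deterministic codes are found by a random choice. It would be of interest to
remove that choice for the LZ78 ball. Our decoders also rely on recovering the
noise from the input and the output. The method therefore does not cover those
permutation channels of~\cite{Merhav26} in which two noise symbols can act
identically on the same input.

\end{document}
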